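# Imbalanced Rotation Wastes Width: A Sharp Threshold for Feature Learning in a Gaussian Additive Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay makes scale-invariant neurons rotate at a common speed. Experiments show that changing the speed of half the neurons can be about as harmful as deleting them. We prove this effect in a standard model of feature learning. The target is a sum of $P$ equally weighted orthogonal features of a Gaussian input, with an even activation of information exponent $k\ge4$. A normalized first layer takes $T$ online SGD steps on the correlation loss, with scheduled angular updates of order $T^{-1/2}$, and a bounded readout is then fitted. We let the dimension grow first and $P$ second.

In this limit each neuron has a sharp sample threshold, which we determine for every bounded, uniformly positive, piecewise continuous rotation schedule. Schedules that approach the smallest threshold converge to a single shape, which depends only on $k$. Consequently, for any ratio other than one between two groups' speeds, there is a range of sample sizes in which a balanced network uses almost all its neurons, while the imbalanced one loses an entire group under every such schedule. SGD with a suitable global schedule for learning rate and weight decay comes arbitrarily close to the optimal threshold, despite unequal gains and initial norms.

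## 1 Introduction

Kosson, Messmer and Jaggi (2024) describe how weight decay drives a scale-invariant neuron into ***rotational equilibrium***. For SGD, the angular update settles at $\sqrt{2\eta\lambda}$ whatever the size of the neuron's gradients. The result is ***balanced rotation*** across the network, which they connect to the success of AdamW and Weight Standardization.

One of their experiments isolates this effect. Changing the speed of half the neurons of a ResNet by a factor of three costs about as much accuracy as halving its width, even after retuning (their Appendix J). They suggest that the affected neurons may fail to learn. They leave the reason open and question whether a benefit of balance can be proved (their Appendix M).

There are two things to explain. Why should neurons with different signal and noise levels prefer the same speed? And why should a constant-factor error in speed make a neuron useless? We answer both questions for the Gaussian additive model of §2, with decoupled first-layer training and the limits taken in the order stated there.

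A randomly initialized neuron is almost orthogonal to every useful feature. Rotation at speed $\theta$ amplifies a chance overlap at a rate proportional to $\theta$ and erases it at a rate proportional to $\theta^2$. The amplification is homogeneous in the overlap, so the signal strength can be scaled out of this trade-off. This answers the first question. Near the sample threshold, a neuron learns only through a rare fluctuation in one of its many overlaps. Changing the speed changes the *exponent* of that probability, which answers the second.

Within this model, our contributions are:

- Deriving the sample threshold of a neuron, with its exact constant, as a function of its rotation schedule (Theorem 1).
- Identifying the optimal threshold, the unique limiting shape of near-optimal schedules, and the unique best constant rotation. In normalized units, all three depend only on $k$ (Theorem 2).
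- Showing that SGD with weight decay approaches this optimum for all neurons at once (Theorem 3).
- Proving that imbalance acts as a loss of width that tuning the common schedule does not repair (Corollary 4).

Earlier analyses of such models determine the order of the sample complexity, or transition times at step sizes small enough that noise is negligible. The best rotation lies where noise matters at leading order. Appendix A compares these works with ours.

## 2 Preliminaries

**Task:** Let $\sigma$ be even and $C^1$, with $\sigma'$ of polynomial growth. Write its expansion in normalized Hermite polynomials as $\sigma=\sum_{l\ge k}\sigma_lh_l$. We assume $\sum_l\sigma_l^2=1$, $\sigma_k\ne0$ and $k\ge4$. The even number $k$ is the ***information exponent***, and we put $p=k-1$. The data are
$$x\sim\mathcal N(0,I_d),\qquad y=y_*(x)+\varsigma\xi,\qquad y_*(x)=P^{-1/2}\sum_{j=1}^P\sigma(x_j),$$
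with $\varsigma\ge0$ and independent $\xi\sim\mathcal N(0,1)$. By rotation invariance, any $P$ orthonormal features give the same problem. Let $\nu=(1+\varsigma^2)\,\mathbb E\,\sigma'(x_1)^2$.

**Network and Training:** The network is $\hat y=\sum_{i=1}^nc_i\sigma(\langle u_i,x\rangle)$, with fixed gains $c_i>0$ and directions $u_i=\omega_i/\|\omega_i\|$. The initial directions are independent and uniform. We train on the correlation loss $-y\hat y$, the linearization of the squared loss at zero output. All neurons share one fresh sample per step. Dropping the neuron index, the update is
$$u_{t+1}=\frac{u_t+\gamma_tg_t}{\|u_t+\gamma_tg_t\|},\qquad g_t=y_t\,\sigma'(\langle u_t,x_t\rangle)\,\big(x_t-\langle u_t,x_t\rangle u_t\big),\tag{1}$$
where $\gamma_t>0$ is determined by the past. For SGD with learning rate $\eta_t$ and weight decay $\lambda_t$, this holds with $\gamma_t=\eta_tc/((1-\eta_t\lambda_t)\|\omega_t\|^2)$. After $T$ steps we fit a readout and measure
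$$\mathcal R=\min_{\|a\|_\infty\le1}\mathbb E_x\Big(y_*(x)-\sum_ia_i\sigma(\langle u_{i,T},x\rangle)\Big)^2.$$

**Budget and Limits:** For a fixed ***budget*** $\rho>0$, the number of samples is
$$T=\left\lceil\rho\cdot\frac{\nu\,P\,d^{k-1}}{k^2\sigma_k^4\,(2\ln P)^{k-2}}\right\rceil.\tag{2}$$
We first let $d\to\infty$ with $n$ and $P\ge2$ fixed, and then let $P\to\infty$.

**Rotation Profiles:** A ***profile*** is a piecewise continuous function $q$ on $[0,1]$ that lies between two positive constants. Let $t_R$ be the first time at which $\max_{j\le P}|u_{t,j}|\ge R/\sqrt d$, capped at $T$. A neuron ***follows*** $q$ if two conditions hold as $d\to\infty$:

1. With probability tending to one, $dT\gamma_t^2$ lies between two fixed positive constants for all $t<T$.
2. For every $R$, we have $T^{-1}\sum_{t<t_R}|\nu dT\gamma_t^2-q(t/T)|\to0$ in probability.

Before $t_R$ we have $\mathbb E\|g_t\|^2\sim\nu d$, so the RMS angular update is asymptotically $\sqrt{q(t/T)/T}$. Rotating $f$ times faster replaces $q$ by $f^2q$. Profiles are fixed before the limits are taken.

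## 3 Analysis

### 3.1 Which Neurons Learn

Given a profile $q$, consider the controlled equation
$$\dot z=\sqrt q\,\big(a\,z^{k-1}+b\big)-\tfrac12qz,\qquad z(0)=z_0.\tag{3}$$
Here $z$ represents the overlap with one feature, $a>0$ the signal strength, and $b\in L^2$ a fluctuation of the gradient noise. The ***cost*** of the control $(z_0,b)$ is $\frac12z_0^2+\frac12\int b^2$.

Let $J_\rho(q)$ be the infimum of the costs for which (3), with $a=\sqrt\rho$, blows up by time 1. Define
$$N(q)=(2J_1(q))^{k-2}.$$
Multiplying $z$ and $b$ by $\rho^{-1/(2k-4)}$ maps solutions with $a=1$ to solutions with $a=\sqrt\rho$. Hence
$$2J_\rho(q)=\big(N(q)/\rho\big)^{1/(k-2)}.\tag{4}$$

Fix any $\delta\in(0,\frac14)$. A neuron ***learns*** feature $j$ if $|u_{T,j}|\ge1-\delta$. It is ***idle*** if $\max_{j\le P}|u_{T,j}|\le\delta$.

**Theorem 1.** *In the setting of §2, let neuron $i$ follow the profile $q_i$. There are numbers $\ell_P(q)\in[0,1]$, independent of $n$ and $\delta$, with the following properties.*

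*(a) As $d\to\infty$, the outcomes of the neurons become independent. Neuron $i$ learns each given feature with probability $\ell_P(q_i)/P$ and is idle with probability $1-\ell_P(q_i)$.*

*(b) As $P\to\infty$, we have $\ell_P(q)\to1$ if $\rho>N(q)$. If $\rho<N(q)$, then*
$$\ell_P(q)=P^{\,1-(N(q)/\rho)^{1/(k-2)}+o(1)}\to0.$$

*(c) If $n=O(P)$, then in probability, as $d\to\infty$ and then $P\to\infty$,*
$$\mathcal R-\exp\Big(-\frac1P\sum_{i=1}^n\ell_P(q_i)\Big)\to0.$$

The proof is in Appendices B–D. Part (c) identifies $\sum_i\ell_P(q_i)$ as the network's ***effective width***. By part (b), a neuron away from its threshold counts either fully or not at all.

### 3.2 The Best Rotation

The functional $N$ depends only on $k$. The dimension, the number of features, the label noise and all other properties of the activation enter the threshold only through the conversion (2) from budget to samples.

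**Theorem 2.** *Let $k\ge4$ be even and $p=k-1$.*

*(a) With $K=(\pi/p)/\sin(\pi/p)$, the infimum of $N$ over all profiles is*
$$N_*=\frac1p\Big(1-\frac1p\Big)^{p-1}K^p.\tag{5}$$
*There is a positive continuous function $q_*$ on $(0,1)$ such that every sequence of profiles with $N(q_m)\to N_*$ converges to $q_*$ in measure.*

*(b) On constant profiles $q\equiv\tau$, the function $N(\tau)$ decreases strictly up to a point $\tau_k$ and increases strictly after it. Moreover,*
$$N(\tau)\ge\max\Big\{\frac1{(k-2)^2\tau},\ \Big(1-\frac2k\Big)^{k-2}\frac\tau4\Big\}.\tag{6}$$
*For $k=4$ we have $N_*\approx0.262$, $N(\tau_4)<0.317$ and $0.78<\tau_4<5.1$.*

*(c) For every profile $q$ and every $\rho>0$, at most $16\cdot3^{k-1}\rho$ integers $m$ satisfy $N(4^mq)\le\rho$.*

The proof is in Appendix E. It gives $q_*$ explicitly.

Consider finitely many tasks with the same $k$ but different noise levels or activations, so that a common $T$ gives them different budgets. One common profile succeeds on every task whose budget exceeds $N_*$. No profile succeeds on a task whose budget is below $N_*$. Outside the boundary case $\rho=N_*$, separate tuning of each neuron's profile therefore gains nothing.

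### 3.3 The Role of Weight Decay

Fix a profile $Q$ and a number $\bar\eta>0$, and give all neurons the same hyperparameters
$$\eta_t=\bar\eta\sqrt{\frac{Q(t/T)}{\nu dT}},\qquad2\eta_t\lambda_tT=Q(t/T).\tag{7}$$

**Theorem 3.** *In the setting of §2, run SGD with weight decay under (7).*

*(a) A neuron with fixed gain $c$ and fixed initial norm $\|\omega_0\|$ follows the profile*
$$\frac{Q(s)}{1+(X_0-1)\exp(-2\int_0^sQ)},\qquad X_0=\frac{\|\omega_0\|^4}{\bar\eta^2c^2}.$$

*(b) Let $\rho>N_*$, and let the gains and initial norms belong to a fixed finite set of positive numbers. There is a choice of $Q$ for which every neuron's profile satisfies $N<\rho$.*

The proof is in Appendix F. With constant hyperparameters and initialization at the equilibrium norm ($X_0=1$), the profile is the constant $2\eta\lambda T$. The best such choice is
$$\eta\lambda T=\tau_k/2,$$
which lies between $0.39$ and $2.6$ for $k=4$. In this model the optimal decay time $1/(\eta\lambda)$ is thus a fixed multiple of the training length. For $k=4$, constant equilibrium rotation needs at most 21% more samples than the infimum over all profiles.

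## 4 Balanced vs Imbalanced Networks

We now carry out the imbalance experiment of Kosson et al. inside the model.

**Corollary 4.** *In the setting of §2, let $n/P\to\alpha\in(0,\infty)$, and let the profiles come from a fixed finite set. All limits are in probability, with $d\to\infty$ before $P\to\infty$.*

*(a) **Balance is optimal.** Every assignment of profiles has $\mathcal R\ge e^{-\alpha}-o(1)$, and $\mathcal R\to1$ if $\rho<N_*$. If $\rho>N_*$, one common profile gives $\mathcal R\to e^{-\alpha}$. So does SGD with weight decay as in Theorem 3(b).*

*(b) **Two speeds.** Let a fraction $\beta\in(0,1)$ of the neurons follow $f^2q$ and the rest follow $q$, where $0<f\ne1$. There is $\rho_f>N_*$, depending only on $f$ and $k$, such that the following holds for $N_*<\rho<\rho_f$. For every $q$, one of the two groups can be deleted with an $o(1)$ change in $\mathcal R$. The best limiting risk over all $q$ is*
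$$e^{-\alpha\max(\beta,\,1-\beta)}.$$

*(c) **Many speeds.** Let $L$ equal groups follow $q,4q,\dots,4^{L-1}q$. For every $q$ and every $\rho$,*
$$\mathcal R\ge\exp\big(-16\cdot3^{k-1}\rho\,\alpha/L\big)-o(1).$$

*Proof.* Part (a) follows from Theorems 1, 2(a) and 3(b). Part (c) follows from Theorems 1 and 2(c).

For (b), set $\rho_f=\inf_q\max\{N(q),N(f^2q)\}$. If $\rho_f=N_*$, Theorem 2(a) gives a sequence for which both $q_m$ and $f^2q_m$ converge to $q_*>0$ in measure. This is impossible, so $\rho_f>N_*$.

For $\rho<\rho_f$ and any $q$, one group has $N>\rho$ and hence $\ell_P\to0$. Applying Theorem 1(c) with and without that group gives the deletion claim and the lower bound on the risk. The bound is attained by choosing $q$ so that the larger group has $N<\rho$. ∎

With $\beta=\frac12$, part (b) says that, in this range of budgets, the tuned imbalanced network has exactly the limiting risk of a balanced network of half the width.

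Part (c) gives a separation at any fixed budget $\rho>N_*$. Projected SGD with unit norms and a common learning rate has $\gamma_t=\eta_tc$, so gains $1,2,\dots,2^{L-1}$ produce the profiles in (c). Taking $\alpha$ large and then $L$ large makes its limiting risk arbitrarily close to 1 for every profile. On the same network, SGD with weight decay has limiting risk $e^{-\alpha}$, which is arbitrarily close to 0.

## 5 Discussion & Conclusion

In this model, balanced rotation works because the best speed for finding a feature does not depend on the strength of the signal. Imbalance resembles lost width because a neuron on the wrong side of its threshold finds nothing.

**Scope:** The correlation loss removes competition between neurons, and our limits give no explicit rate at which $P$ may grow with $d$. The lower bounds cover the profiles of §2. They do not cover rules that react to a neuron's progress during the search. We do not treat momentum, coordinatewise Adam or deep networks, so we have not shown that the same mechanism causes the ResNet result.

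**Schedules:** The optimal shape $q_*$ grows at both ends of the run. At the step sizes studied here, the error of a neuron that has found its feature vanishes, so a final cooldown has nothing to remove. Combining the search phase with a nonvanishing noise floor is a natural next problem.

## References

- Arnaboldi, L., Krzakala, F., Loureiro, B., and Stephan, L. Escaping mediocrity: how two-layer networks learn hard generalized linear models with SGD. arXiv:2305.18502, 2023.
- Ben Arous, G., Gheissari, R., and Jagannath, A. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
- Ben Arous, G., Gheissari, R., and Jagannath, A. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. arXiv:2206.04030, 2022.
- Chiley, V., et al. Online normalization for training neural networks. *NeurIPS*, 2019.
- Defazio, A. Why gradients rapidly increase near the end of training. arXiv:2506.02285, 2025.
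- Dembo, A. and Zeitouni, O. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
- Edelman, B., Goel, S., Kakade, S., Malach, E., and Zhang, C. Pareto frontiers in deep feature learning: data, compute, width, and luck. *NeurIPS*, 2023.
- Ethier, S. and Kurtz, T. *Markov Processes: Characterization and Convergence*. Wiley, 1986.
- Graldi, J., Orvieto, A., and Koloskova, A. From learning rates to rotational schedules: finite-horizon theory on the sphere. arXiv:2611.29579, 2026.
- Kosson, A., Messmer, B., and Jaggi, M. Rotational equilibrium: how weight decay balances learning across neural networks. *ICML*, 2024. arXiv:2305.17212.
- Li, Z. and Arora, S. An exponential learning rate schedule for deep learning. *ICLR*, 2020.
- Li, Z., Lyu, K., and Arora, S. Reconciling modern deep learning with traditional optimization analyses: the intrinsic learning rate. *NeurIPS*, 2020.
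- Oko, K., Song, Y., Suzuki, T., and Wu, D. Learning sum of diverse features: computational hardness and efficient gradient-based training for ridge combinations. *COLT*, 2024.
- Ren, Y., Nichani, E., Wu, D., and Lee, J. D. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.
- Saad, D. and Rattray, M. Globally optimal parameters for on-line learning in multilayer neural networks. *Physical Review Letters*, 1997.
- Şimşek, B., Bendjeddou, A., and Hsu, D. Learning Gaussian multi-index models with gradient flow: time complexity and directional convergence. *AISTATS*, 2025.
- Wan, R., Zhu, Z., Zhang, X., and Sun, J. Spherical motion dynamics: learning dynamics of normalized neural network using SGD and weight decay. *NeurIPS*, 2021.
- Wang, X. and Aitchison, L. How to set AdamW's weight decay as you scale model and dataset size. arXiv:2405.13698, 2024.
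- Wen, K., Dang, X., Lyu, K., Ma, T., and Liang, P. Fantastic pretraining optimizers and where to find them II: Hyperball optimization. arXiv:2606.16899, 2026.

## A Expanded Related Work

### A.1 Equilibrium and Balance

The norm dynamics behind Theorem 3(a) are known (Chiley et al., 2019; Li, Lyu and Arora, 2020; Wan et al., 2021). We only verify them in our model. Defazio (2025) and Wen et al. (2026) develop the view of weight decay as a controller of angular speed. These equilibrium calculations predict the speed, whereas our results concern what a neuron learns at that speed. Li and Arora (2020) show that a growing learning rate can imitate weight decay, which is why the separation in §4 is stated against training with fixed norms.

### A.2 Feature Learning

Ben Arous et al. (2021) introduce the information exponent and establish the $d^{k-1}$ sample scale for one feature, up to logarithms. Oko et al. (2024) and Şimşek et al. (2025) analyze additive targets under the correlation loss.

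The closest work is Ren et al. (2025), from which we take the class of activations. They prove sharp transition times determined by the initial overlaps, with sample complexity $d^{k-1}\mathrm{poly}(P)$ up to logarithms. Their setting is broader than ours: it has the squared loss, unequal features and $P$ polynomial in $d$. Their step size is small enough for SGD to track gradient flow. That regime corresponds to the first term of (6) and does not reach the optimal speed.

Diffusion limits for rescaled overlaps appear in Ben Arous et al. (2022). Arnaboldi et al. (2023) study stochastic corrections to escape times for a quadratic target. Edelman et al. (2023) interpret width as a parallel search for lucky neurons.

### A.3 Optimal Schedules

Saad and Rattray (1997) optimize learning rates variationally for deterministic order-parameter equations. Graldi et al. (2026) minimize an upper bound over rotation schedules for a geodesically convex loss and obtain linear decay. Our threshold is two-sided and concerns the nonconvex search phase. Wang and Aitchison (2024) find empirically that the best AdamW decay time, measured in epochs, transfers across scales, which resembles the rule in §3.3. Our large deviation and Hamilton–Jacobi arguments use standard methods.

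## B Blow-Up Times

Extend $q$ by a constant to $[0,2]$. For $a>0$ and continuous $M$ with $M(0)=0$, consider
$$z(s)=z_0+\int_0^s\big(a\sqrt q\,z^p-\tfrac12qz\big)+M(s).\tag{8}$$
Let $s_\infty(z_0,M)$ be the blow-up time, capped at 2.

**Lemma 5.** *The map $s_\infty$ is continuous on $\mathbb R\times C[0,2]$. If $s_\infty<2$, the solution tends to $+\infty$ or to $-\infty$. In the first case any increase of $z_0$ strictly decreases $s_\infty$. In the second case any decrease of $z_0$ does.*

*Proof.* The function $v=z-M$ solves $\dot v=a\sqrt q(v+M)^p-q(v+M)/2$. As $|v|\to\infty$, the right side is $a\sqrt q\,v^p(1+o(1))$, uniformly for bounded $M$. A solution that reaches a large level $R$ therefore keeps its sign and blows up within time $O(R^{2-k})$. Together with continuous dependence on compact intervals of existence, this proves continuity. It also gives
$$|v(s)|^{2-k}\sim(k-2)\,a\int_s^{s_\infty}\sqrt q\qquad(s\uparrow s_\infty).$$

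Suppose $v\to+\infty$, and let $\tilde v>v$ be the solution from a larger initial value. It blows up no later than $v$. If the times were equal, the display would give $\tilde v/v\to1$. But $\dot v/v$ is an increasing function of $v$ for large $v$. So the ratio $\tilde v/v>1$ is nondecreasing near $s_\infty$, a contradiction. The other case is symmetric because $p$ is odd. ∎

## C The Search Phase

In Appendices C and D, the constants $c,C>0$ may depend on $n$, $P$, $\rho$, the task and the step-size bounds. They do not depend on $d$, $R$ or $\delta$. Terms $o(\cdot)$ refer to $d\to\infty$ with $R$ and $\delta$ fixed.

Clipping $\gamma_t$ changes the process only on an event of vanishing probability. We may therefore assume that always
$$\gamma_t^2\asymp1/(dT),\qquad T\asymp d^{k-1},\qquad\gamma_t\asymp d^{-k/2}.$$
We write $\mathbb E_t$ for expectation given the past.

### C.1 One Step

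Let $\psi(m)=\sum_l\sigma_l^2m^l$ and $\phi(m)=\psi'(m)/m$. For standard Gaussians $G,G'$ with correlation $m$, we have $\mathbb E\,\sigma(G)\sigma(G')=\psi(m)$ and $\mathbb E\,\sigma'(G)\sigma'(G')=\psi'(m)$. The function $\phi$ is even and increases with $|m|$, and
$$k\sigma_k^2m^{k-2}\le\phi(m)\le k\sigma_k^2m^{k-2}+Cm^k,\qquad\phi(m/2)\le\phi(m)/4.$$

The mean of $g$ is the spherical gradient of $P^{-1/2}\sum_{j\le P}\psi(u_j)$. Its norm is thus at most $C\max_{j\le P}|u_j|^{k-1}$. With $\bar\phi=\sum_{l\le P}u_l^2\phi(u_l)$, its coordinates for $j\le P$ are $P^{-1/2}u_j(\phi(u_j)-\bar\phi)$. Each moment of $\|g\|/\sqrt d$, and of $\langle g,v\rangle$ for a unit vector $v$, is bounded uniformly in $u$, $v$ and $d$.

Since $g\perp u$, the update (1) is $u^+=(1-h)(u+\gamma g)$ with $h=1-(1+\gamma^2\|g\|^2)^{-1/2}$. Here
$$0\le h\le\tfrac12\gamma^2\|g\|^2,\qquad\big|h-\tfrac12\gamma^2\|g\|^2\big|\le\gamma^4\|g\|^4.$$
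Put $\bar h_t=\mathbb E_th_t\le C/T$. For $j\le P$,
$$u_{t,j}=u_{0,j}+\sum_{t'<t}\mu_{t',j}+\sum_{t'<t}\gamma_{t'}(g_{t',j}-\mathbb E_{t'}g_{t',j})+r_{t,j},\tag{9}$$
where the ***drift*** is
$$\mu_j=\gamma P^{-1/2}u_j\big(\phi(u_j)-\bar\phi\big)-\bar hu_j.$$
The remainder sums the terms $-(h-\bar h)u_j$ and $-h\gamma g_j$. The former give a martingale of total variance $O(1/T)$. The latter have total expected absolute value $O(d^{-k/2})$. Hence $\sqrt d\max_{t\le T}|r_{t,j}|\to0$ in probability.

### C.2 Independent Diffusions

Let $z_{ij}(s)=\sqrt d\,u_{i,\lfloor sT\rfloor,j}$, and set
$$a_P=\sqrt\rho\,(2\ln P)^{-(k-2)/2},\qquad\chi_P^2=\frac{\mathbb E[y^2x_1^2]}{1+\varsigma^2}=1+\frac{\mathbb E[\sigma(x_1)^2x_1^2]-1}{P(1+\varsigma^2)}.$$

**Lemma 6.** *Fix $R$. There are continuous processes $M_{ij}$ on $[0,2]$ with two properties.*

*(i) The variables $z_{ij}(0)$ and the processes $M_{ij}$ converge jointly in law to independent standard Gaussians and independent processes $\chi_P\int_0^\cdot\sqrt{q_i}\,dB_{ij}$, where the $B_{ij}$ are Brownian motions.*

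*(ii) Consider the solution of (8) with $a=a_P$, $q=q_i$ and input $(z_{ij}(0),M_{ij})$. With probability tending to one, it exists up to neuron $i$'s time $t_R/T$ and is uniformly within $o(1)$ of $z_{ij}$ there.*

*Proof.* Consider two neurons $u,u'$, possibly the same one, before their times $t_R$. Let $\kappa=\langle u,u'\rangle$. The Gaussian vectors $(x_1,\dots,x_P)$ and $(\langle u,x\rangle,\langle u',x\rangle)$ have vanishing cross-covariance. Evenness of $\sigma$ gives $\mathbb E[y^2x_jx_l]=0$ for distinct $j,l\le P$. Also $\|x\|^2/d\to1$ in $L^2$. By continuity and polynomial growth of $\sigma'$, uniformly over such $u,u'$,
$$\mathbb E_t[g_jg_l']=(1+\varsigma^2)\chi_P^2\psi'(\kappa)\mathbf 1_{j=l}+o(1),\qquad\tfrac1d\mathbb E_t\langle g,g'\rangle=(1+\varsigma^2)\psi'(\kappa)+o(1).\tag{10}$$
In particular, $\mathbb E_t\|g\|^2=\nu d(1+o(1))$.

For distinct neurons,
$$\kappa^+=(1-h)(1-h')\big(\kappa+\gamma\langle g,u'\rangle+\gamma'\langle g',u\rangle+\gamma\gamma'\langle g,g'\rangle\big).$$
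We have $\gamma\|\mathbb E_tg\|=O(d^{-k+1/2})=o(1/T)$ and $|\psi'(\kappa)|\le C|\kappa|$. The increment of $\kappa$ therefore has conditional mean at most $(C|\kappa|+o(1))/T$ in absolute value, and conditional variance $o(1/T)$. Since $\kappa_0\to0$, the inequalities of Doob and Gronwall give $\kappa\to0$ in probability, uniformly until either neuron stops.

Let $M_{ij}$ be $\sqrt d$ times the martingale in (9) up to $t_R$. Continue it to step $2T$ with independent centered Gaussian increments of variance $\chi_P^2q_i(t/T)/T$, rescale time by $T$, and interpolate linearly. By (10) and the definition of following a profile, the predictable variations converge to $\chi_P^2\int q_i$, and all cross-variations vanish. The fourth moments of the increments sum to $O(1/T)$.

The martingale functional central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4) states that these conditions imply convergence to the continuous Gaussian martingale with the limiting covariation. Applying it conditionally on the initialization proves (i).

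Before $t_R$, equations (2) and (10) give, with $\hat q=\nu dT\gamma^2$,
$$T\sqrt d\,\mu_j=a_P\sqrt{\hat q}\,z_j^{\,p}-\tfrac12\hat qz_j+o(1).$$
Thus $z_{ij}$ satisfies (8) up to a uniformly vanishing error. It is bounded by $R$ before $t_R$, so Gronwall's inequality gives (ii). ∎

## D Recovery and the Proof of Theorem 1

### D.1 From Escape to Recovery

**Lemma 7.** *Let $R$ be large. With probability at least $1-C/R-o(1)$, the following holds for every neuron and every $j\le P$. If $t_R\le(1-1/R)T$ and $|u_{t_R,l}|\le|u_{t_R,j}|/4$ for all other $l\le P$, then the neuron learns feature $j$.*

*Proof.* The martingale in (9) has total variance at most $C/d$. By Doob's inequality, with the stated probability the last two terms of (9) have sum at most $\sqrt{R/d}$ in absolute value, for all neurons, times and $j\le P$. We argue deterministically on this event.

By symmetry, assume $j=1$ and that $m_t=u_{t,1}$ is positive at $t_R$. Put $\Delta=3\sqrt{R/d}$. Let $D$ be any of the sequences $m$ and $m/2\pm u_l$, $2\le l\le P$. For large $d$, its drift in one step is at most $\Delta$ in absolute value. Its other terms change by at most $\Delta$ over any interval. Hence
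$$D_t\ge D_{t'}-2\Delta\quad\text{if the drift of }D\text{ is nonnegative strictly between }t'\text{ and }t.\tag{11}$$

Consider the region
$$\mathcal K=\big\{m\ge R/(2\sqrt d),\ \ |u_l|\le m/2\text{ for }2\le l\le P\big\}.$$
In $\mathcal K$ we have $\phi(u_l)\le\phi(m)/4$, so $\phi(m)-\bar\phi\ge\frac34(1-m^2)\phi(m)$. Also $\gamma\phi(m)\ge cR^{k-2}/T$, while $\bar h\le C/T$. For large $R$ and then large $d$, two facts follow in $\mathcal K$.

- The drift of $m$ is at least $cd^{-k/2}m^{k-1}$ when $m\le\frac12$. It is at least $c\delta d^{-k/2}$ when $\frac14\le m\le1-\delta/2$.
- If $v=\pm u_l>m/4$, then $D=m/2-v$ has drift
$$\gamma P^{-1/2}\big[D(\phi(m)-\bar\phi)+v(\phi(m)-\phi(v))\big]-\bar hD\ \ge\ \tfrac m4\big(\tfrac34\gamma P^{-1/2}\phi(m)-\bar h\big)\ \ge\ 0.$$

We show by induction that the iterates stay in $\mathcal K$ from $t_R$ on. Suppose they do before time $t$, and let $t_R\le t_1\le t$. Apply (11) from the last time in $[t_1,t]$ at which $m>1-\delta/2$, or from $t_1$ if there is none. This gives
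$$m_t\ge\min(m_{t_1},1-\delta/2)-2\Delta.\tag{12}$$
In particular, $m_t\ge R/(2\sqrt d)$. Next apply (11) to $D=m/2-v$, from the last time in $[t_R,t]$ at which $v\le m/4$. This gives $D_t\ge R/(8\sqrt d)-2\Delta>0$ and completes the induction.

By (12), once $m$ reaches a level $\Lambda\in[R/\sqrt d,\frac12]$, it stays above $\Lambda/2$. It then reaches $\min(2\Lambda,\frac12)$ within $Cd^{k/2}\Lambda^{2-k}$ steps. Summing over dyadic levels, it reaches $\frac12$ within $CR^{2-k}T$ steps. It reaches $1-\delta/2$ after a further $Cd^{k/2}/\delta=o(T)$ steps. The total is below $T/R$, so (12) gives $m_T\ge1-\delta$. ∎

### D.2 Proof of Theorem 1

**Part (a).** Under the limiting input law of Lemma 6, the $nP$ solutions of (8) are independent. Those of one neuron are identically distributed. By Lemma 5, for fixed $M$ at most two values of $z_0$ give any prescribed blow-up time below 2. The blow-up times therefore have no atoms below 2, and almost surely no ties there. Define
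$$\ell_P(q)=1-\big(1-\mathbb P(s_\infty<1)\big)^P.\tag{13}$$

For each neuron, consider the following sets of inputs.

- $A_0$: all $P$ solutions exist and stay below $R/2$ in absolute value on $[0,1]$.
- $A_j$, for $1\le j\le P$: solution $j$ blows up at a time $s_\infty<1-1/R$, and the others stay below $R/8$ in absolute value on $[0,s_\infty]$.

These sets are disjoint, and they are open by Lemma 5 and continuous dependence. As $R\to\infty$, their limiting probabilities tend to $1-\ell_P(q)$ and $\ell_P(q)/P$ respectively.

Discard an event of probability at most $C/R+o(1)$. On $A_0$, Lemma 6(ii) shows that the neuron never reaches level $R/\sqrt d$, so it is idle. On $A_j$, it shows that $t_R/T<s_\infty$ and that the other coordinates are at most $R/(4\sqrt d)$ in absolute value at $t_R$. Lemma 7 then shows that the neuron learns $j$.

Apply the portmanteau theorem to products of these open sets, and let $R\to\infty$. The lower limit of the probability of each joint outcome is at least the claimed product. These products sum to one, which proves (a).

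**Part (b).** Let $\epsilon=1/(2\ln P)$. Then $\sqrt\epsilon\,z$ solves (8) with $a=\sqrt\rho$ and input $\sqrt\epsilon(z_0,M)$.

Schilder's theorem (Dembo and Zeitouni, 1998, Theorem 5.2.3) gives $\sqrt\epsilon B$ a large deviation principle in the uniform norm, with speed $1/\epsilon$ and rate $\frac12\int\dot B^2$. We use a deterministic time change, the independence of the Gaussian $z_0$, and $\chi_P\to1$. The scaled input then satisfies a large deviation principle with the same speed and rate $\frac12z_0^2+\frac12\int b^2$, where $\dot M=\sqrt q\,b$.

By Lemma 5, the set $\{s_\infty\le1\}$ is closed and $\{s_\infty<1\}$ is open. An arbitrarily small change of $z_0$ moves any input from the first set into the second. The rate thus has infimum $J_\rho(q)$ on both, and
$$\mathbb P(s_\infty<1)=P^{-2J_\rho(q)+o(1)}.$$
Equations (4) and (13) give (b).

**Part (c).** Let $U$ be the number of features that no neuron learns. The functions $\sigma(x_j)$ are orthonormal, and $\mathbb E_x[\sigma(\langle u,x\rangle)\sigma(x_j)]=\psi(u_j)$.

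With probability tending to one, every neuron has overlap at most $\sqrt{2\delta}$ with every unlearned feature. Bessel's inequality and the bound on the readout then show that $\mathcal R\ge U/P$, up to an error that vanishes with $\delta$. Giving weight $P^{-1/2}$ to one neuron per learned feature yields the matching upper bound. Since (a) holds for every $\delta$, we get $\mathcal R-U/P\to0$ as $d\to\infty$.

Under the limiting law in (a),
$$\mathbb E[U/P]=\prod_i\Big(1-\frac{\ell_P(q_i)}P\Big)=\exp\Big(-\frac1P\sum_i\ell_P(q_i)\Big)+O(n/P^2).$$
Changing one neuron's outcome changes $U$ by at most one. The Efron–Stein inequality therefore gives $\operatorname{Var}(U/P)\le n/P^2\to0$. ∎

## E Optimal Rotation

This section proves Theorem 2. Write $\theta=\sqrt q$, and take $a=1$ until §E.4.

### E.1 A Lower Bound on the Cost

Define
$$H(z,\zeta,\theta)=\theta\zeta z^p-\tfrac12\theta^2\zeta(z-\zeta).$$
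Let $\zeta(z)$ be odd, continuous and integrable, with $0\le\zeta(z)\le z$ for $z\ge0$. Put $V(z)=\int_0^z\zeta$, so that $V$ is even and $V(z)\le z^2/2$. Along (3),
$$\tfrac d{ds}V(z)=H+\tfrac12b^2-\tfrac12(b-\theta\zeta)^2.\tag{14}$$
Suppose $H\le E$ along a path that blows up at $s_\infty\le1$, where $E>0$. We may take $b=0$ after $s_\infty$. Integration gives
$$\text{cost}=V(\infty)-E+\Big[\tfrac12z_0^2-V(z_0)\Big]+E(1-s_\infty)+\int_0^{s_\infty}\Big[(E-H)+\tfrac12(b-\theta\zeta)^2\Big].\tag{15}$$
Every term after $V(\infty)-E$ is nonnegative.

### E.2 Arbitrary Profiles

**Lower Bound:** Choose
$$2E=(K/p)^{p/(p-1)},\qquad\zeta(z)=\frac{2Ez}{z^{2p}+2E},\qquad\theta_*(z)=\frac{z^{2p}+2E}{z^k}.$$
Substitution shows, for every $\theta$, that
$$E-H=E\big(1-\theta/\theta_*(z)\big)^2,\tag{16}$$
where $1/\theta_*(0)=0$. Since $\int_0^\infty(1+w^p)^{-1}dw=K$, we have $V(\infty)=\frac12K(2E)^{1/p}=pE$. By (15), every profile has $J_1(q)\ge J_*:=(p-1)E$. Finally, $(2J_*)^{p-1}=N_*$.

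**Upper Bound:** The feedback $\theta=\theta_*(z)$, $b=\theta_*\zeta$ turns (3) into $\dot z=\theta_*^2z/2$. Its travel time from $0$ to $z>0$ is
$$F(z)=\int_0^{z^2}\frac{w^p\,dw}{(w^p+2E)^2},\qquad F(\infty)=\frac Kp(2E)^{1/p-1}=1.$$
Define $q_*(s)=\theta_*(F^{-1}(s))^2$.

This function is unbounded, so we truncate it. Start at $z_0=1/A$ and use the feedback until $z=A$. Then set $b=0$ and $\theta=A^{p-1}$. From that point $\dot z\ge\theta z^p/2$, so blow-up takes a further time $O(A^{2-2p})$. As $A\to\infty$, the total time $S$ tends to 1, and by (14) the cost tends to $V(\infty)-E=J_*$.

The change $\tilde q(s)=Sq(Ss)$, $\tilde b(s)=\sqrt S\,b(Ss)$ preserves the cost and gives a solution of (3) on $[0,1]$ with $a=\sqrt S$. By (4), $N(\tilde q)\le S(2\,\text{cost})^{k-2}\to N_*$.

**Uniqueness of the Shape:** Let $N(q_m)\to N_*$, and choose controls whose costs tend to $J_*$. By symmetry they may be taken to blow up to $+\infty$. All nonnegative terms in (15) tend to zero. In particular $z_0\to0$, since $z^2/2-V(z)$ increases strictly with $|z|$.

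Fix $A>1$. Let $s_2$ be the first time at which $z=A$, and $s_1$ the last earlier time at which $z=1/A$. On $[s_1,s_2]$ the path lies in $[1/A,A]$. There, (15) and (16) show that $\theta-\theta_*(z)$ and $b-\theta_*(z)\zeta(z)$ tend to zero in $L^2$.

The right side of (3) is quadratic in $(\theta,b)$, so $\frac d{ds}F(z)-1\to0$ in $L^1[s_1,s_2]$. Hence, uniformly on this interval,
$$F(z(s))=F(1/A)+s-s_1+o(1).$$
It follows that $s_2-s_1\to F(A)-F(1/A)$, which is close to 1 for large $A$. Since $[s_1,s_2]\subset[0,1]$, letting $A\to\infty$ shows that $F(z(s))\to s$ locally uniformly on $(0,1)$. Therefore $\sqrt{q_m}\to\sqrt{q_*}$ in $L^2$ on compact subintervals. This proves (a).

### E.3 Constant Profiles

**An Area Formula:** Fix constants $\theta,E>0$. For $z\ge0$, the function $H$ is convex in $\zeta$ and vanishes at $\zeta=0$. So $\{\zeta\in[0,z]:H\le E\}$ is an interval $[0,\zeta(z)]$. Extend $\zeta$ as an odd function. Then $V(\infty)$ equals
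$$W(E,\theta)=\operatorname{area}\{(z,\zeta):0\le\zeta\le z,\ H\le E\}.$$
Substituting $\zeta=rz$ gives
$$2W(E,\theta)=\int_0^1Y(r)\,dr,\qquad\text{where}\qquad\frac E{\theta rY^{k/2}}+\frac{\theta(1-r)}{2Y^{k/2-1}}=1.\tag{17}$$
The integral is finite because $Y=O(r^{-2/k})$. Write $J(\theta)=J_1(\theta^2)$. By (15), $J(\theta)\ge W(E,\theta)-E$.

Let $z_0=(E/\theta)^{1/k}$. Then $\zeta(z)=z$ on $[0,z_0]$, and $H=E$ beyond $z_0$. Started at $z_0$, the feedback $b=\theta\zeta(z)$ blows up at time
$$\int_{z_0}^\infty\Big(\big(\theta z^p-\tfrac12\theta^2z\big)^2+2\theta^2E\Big)^{-1/2}dz.$$
This time is continuous in $(E,\theta)$ and decreases strictly from $\infty$ to $0$ as $E$ grows. It equals 1 at a unique $E(\theta)$, which is continuous in $\theta$. For that value, all nonnegative terms in (15) vanish. Thus
$$J(\theta)=\max_{E>0}\big[W(E,\theta)-E\big],\tag{18}$$
and the maximum is attained at $E(\theta)$.

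**Explicit Bounds:** Each of the two terms defining $Y$ in (17) is at most one. So
$$Y\ge\Big(\frac E{\theta r}\Big)^{2/k}\qquad\text{and}\qquad Y\ge\Big(\frac{\theta(1-r)}2\Big)^{2/(k-2)}.$$
Inserting the first bound in (18) and maximizing over $E$ gives $2J\ge((k-2)\theta)^{-2/(k-2)}$. Inserting the second and letting $E\to0$ gives $2J\ge(1-2/k)(\theta/2)^{2/(k-2)}$. This proves (6).

**A Unique Minimum:** The left side of the equation for $Y$ is a strictly convex function of $(\ln\theta,\ln Y)$ and decreases in $Y$. Hence $\ln Y$ is strictly convex in $\ln\theta$, and so are $Y$ and $W$.

The derivatives of $\ln Y$ with respect to $\ln E$ and $\ln\theta$ are bounded, so $W$ is $C^1$. By (18) and the continuity of $E(\theta)$, the function $J$ is $C^1$, and at $(E(\theta),\theta)$ we have $J'=\partial_\theta W$ and $\partial_EW=1$.

Equation (17) also gives the scaling $W(\mu^pE,\mu^{(p-1)/2}\theta)=\mu W(E,\theta)$ for $\mu>0$. So $W_*(E):=\inf_\theta W(E,\theta)$ is a constant multiple of $E^{1/p}$.

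Let $\theta_c$ be a critical point of $J$, and $E_c=E(\theta_c)$. By strict convexity, $\theta_c$ is the unique minimizer of $W(E_c,\cdot)$. Then $W(\cdot,\theta_c)-W_*$ is nonnegative and vanishes at $E_c$, so $W_*'(E_c)=1$. This determines $E_c$, and hence $\theta_c$. Thus $J$ has at most one critical point. By (6) it tends to infinity at both ends, so it decreases strictly and then increases strictly.

**The Case $k=4$:** The preceding argument gives $\min_\theta J=\max_E[W_*(E)-E]$. So $N(\tau_k)$ is given by (5) with $K$ replaced by $2W_*(\frac12)$. For $k=4$, $E=\frac12$ and $\theta=2$, equation (17) yields
$$Y=\frac{1-r}2+\sqrt{\frac{(1-r)^2}4+\frac1{4r}}\ \le\ \frac{1-r}2+\frac1{2\sqrt r}+\frac{(1-r)^2\sqrt r}4.$$
Therefore $N(\tau_4)\le\frac4{27}\big(\frac54+\frac4{105}\big)^3<0.3167$, while $N_*=0.2619\ldots$ The bounds on $\tau_4$ follow from (6). This proves (b).

### E.4 How Many Speeds One Schedule Can Serve

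Suppose $N(q)\le\rho$, and let $a=\sqrt\rho$. By (4), for every small $\epsilon>0$ there is a control that blows up by time 1 with $z_0^2+\int b^2\le1+\epsilon$. For $w=z^2$, equation (3) gives
$$\dot w=2a\theta w^{k/2}+2\theta bz-\theta^2w\ \le\ 2b^2+\big(2a\theta w^{k/2}-\tfrac12\theta^2w\big).$$
While $w\le3$, the bracket is at most $2a\,3^{k/2}\theta$. It is nonpositive if also $\theta>\bar\theta:=4a\,3^{k/2-1}$. Integrate until $w$ first reaches 3, use $z_0^2+2\int b^2\le2+2\epsilon$, and let $\epsilon\to0$. This gives
$$2a\,3^{k/2}\int_0^1\theta\,\mathbf 1_{\theta\le\bar\theta}\,ds\ge1.$$
Apply this inequality to $2^m\sqrt q$ for each $m$ with $N(4^mq)\le\rho$, and sum. At each time, the values $2^m\sqrt q$ that are at most $\bar\theta$ sum to at most $2\bar\theta$. The number of such $m$ is therefore at most $4a\,3^{k/2}\bar\theta=16\cdot3^{k-1}\rho$. This proves (c). ∎

## F Weight Decay

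This section proves Theorem 3.

**Part (a).** The weight update is $\omega^+=(1-\eta\lambda)\omega+\eta cg/\|\omega\|$, with $g\perp\omega$. Let $X=\|\omega\|^4/(\bar\eta c)^2$. Under (7),
$$X^+=\Big(1-\frac Q{2T}\Big)^4X+2\Big(1-\frac Q{2T}\Big)^2\frac{Q\|g\|^2}{\nu dT}+\frac{Q^2\|g\|^4}{(\nu dT)^2X},\qquad\nu dT\gamma^2=\frac Q{(1-Q/2T)^2X}.$$
The first term keeps $X$ above a positive constant. The third term then sums to $O(1/T)$ in expectation. The second has conditional mean $O(1/T)$, and its martingale part has total variance $O(1/T)$. So $X$ also stays below a constant with probability tending to one. This is the first condition for following a profile.

Before $t_R$, equation (10) gives $\mathbb E_t\|g\|^2=\nu d(1+o(1))$. By Gronwall's inequality, $X$ converges uniformly there to the solution of $\dot X=2Q(1-X)$. This is the second condition, with the stated profile $Q/X$.

**Part (b).** By Theorem 2(a), choose $q$ with $N(q)<\rho$. By (4) and Lemma 5, there is a control $(z_0,b)$ for $q$ and $a=\sqrt\rho$ that costs less than $\frac12$ and whose path $z$ blows up strictly before time 1.

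Let $s_0=A^{-1/2}$. Set $Q=A$ on $[0,s_0)$ and $Q(s)=q(s-s_0)$ afterwards. Let $\tilde q$ be the profile of any neuron. By (a), $\tilde q\ge A/\max(1,X_0)$ on $[0,s_0)$. Since $\int_0^{s_0}Q=\sqrt A$, we also have $\tilde q(s_0+\cdot)-q\to0$ uniformly as $A\to\infty$. We build a control for $\tilde q$ in three stages.

1. On $[0,s_0]$, use the path $\tilde z(s)=z_0\exp(-\frac12\int_s^{s_0}\tilde q)$. It requires $\tilde b=\sqrt{\tilde q}\,\tilde z-a\tilde z^p$, and $|\tilde b|\le\sqrt{\tilde q}\,|\tilde z|$ for large $A$. The cost so far is at most $\frac12\tilde z(0)^2+\frac12\int_0^{s_0}\tilde q\tilde z^2=\frac12z_0^2$.
2. Follow $z(\cdot-s_0)$ until its absolute value reaches a large level $R$. As $A\to\infty$, the required control, shifted back by $s_0$, converges in $L^2$ to $b$ on this interval.
3. Switch the control off. Blow-up follows within time $O(R^{2-k})$, uniformly for large $A$.

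Choose $R$ large and then $A$ large. The path blows up before time 1 at a cost below $\frac12$, so $N(\tilde q)<\rho$ by (4). There are finitely many values of $X_0$, so one $A$ works for all neurons. ∎
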